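# A Short Proof of the Greco–Horvath Topological Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco and Horvath proved the minimax equality for an extended real function on $X\times Y$ that is lower semicontinuous and finitely lower interconnected on $Y$ and arbitrarily upper connected on $X$, when $Y$ is compact and one of the two spaces is connected. We give a short, self-contained proof of their theorem in its full generality. It consists of one lemma on unions of lower level sets and the examination of a finite open cover of least cardinality. The same argument shows that, under the other hypotheses, the connectedness of $X$ or $Y$ serves only to exclude one explicit configuration of infinite values.

**Key Words.** Minimax theorems, connectedness, lower interconnected functions, upper connected functions, minimal covers.

## 1. Introduction

This paper is concerned with the topological minimax theorem of Greco and Horvath (Ref. 1, Theorem 2.2), which extends theorems of Sion, of Passy and Prisman, and of König (Refs. 2–4). As in Ref. 1, a function $f:X\times Y\to\bar{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$ is called a minimax function when

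$$\sup_X\inf_Y f=\inf_Y\sup_X f .$$

Our purpose is to reach their theorem directly from the definitions. The proof in Ref. 1, the only one known to us in this generality, rests on a calculus of interconnected pairs and topologically concave pairs of multifunctions. For a family of multifunctions, it establishes in turn a local, a binary, and a finite intersection property. This settles the case where $X$ is connected. The case where $Y$ is connected is then reduced to it by constructing a new space with the Zorn lemma.

Two observations make these constructions unnecessary. First, interconnectedness is needed only through one consequence, which involves a single level: above $\sup_X\inf_Y$, the strict lower level sets at the points of a connected set have a connected union. Second, in a smallest counterexample we are free to choose the two points to which the connectedness argument is applied. If $Y$ is connected, two members of a minimal open cover must overlap, and their overlap is a nonempty set to which upper connectedness applies. Hence both cases of the theorem are covered by the same argument.

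Some ingredients are classical. The use of connectedness in minimax theory goes back to Wu (Ref. 5). Joining two points by a connected set, and following the level sets along it, is the level set method of Joó (Ref. 6). It also underlies the short proofs of the Sion theorem by Komiya, Kindler, and Frenk and Kassay (Refs. 7–9), which use convexity and upper semicontinuity on $X$; neither is available here. Minimal finite sets occur already in Sion's proof (Ref. 2), and the functions $f_F$ below are taken from Ref. 1. What we add is the pair of observations above and the resulting short proof.

Section 2 contains the definitions and the statement (Theorem 2.1). Section 3 contains the one lemma that we need, and Section 4 completes the proof. In Section 5, which is not needed for that proof, we describe how the equality can fail when the connectedness of $X$ or $Y$ is dropped and the other hypotheses are kept.

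We end with our conventions. The spaces $X$ and $Y$ are nonempty, and no separation axiom is assumed. The empty set counts as connected. The levels $\alpha,\beta,\lambda,\mu,t$ are real numbers. For $g:X\times Y\to\bar{\mathbb R}$ and $x\in X$, we write

$$\{g<\lambda\}x:=\{y\in Y: g(x,y)<\lambda\},$$

and we define $\{g\le\lambda\}x$ likewise. For a finite set $F\subset X$, we put

$$f_F(x,y):=\max_{z\in F\cup\{x\}}f(z,y);$$

in particular, $f_\emptyset=f$.

## 2. Interconnected Functions and the Minimax Theorem

The two notions below come from Ref. 1, Section 2. The first is written as the dual of the inclusions (2) of that paper.

**Definition 2.1.** The function $f$ is arbitrarily upper connected on $X$ if, for each nonempty $H\subset Y$ and all $\mu<\lambda$, some connected set $C\subset X$ satisfies

$$\{x: f(x,y)>\lambda\ \text{ for all } y\in H\}\subset C\subset\{x: f(x,y)\ge\mu\ \text{ for all } y\in H\}. \tag{1}$$

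**Definition 2.2.** A function $g$ is lower interconnected on $Y$ if, whenever $\alpha<\beta$ and $\{g<\alpha\}\bar x\ne\emptyset$, the point $\bar x$ has a neighborhood $V$ such that, for each $x\in V$, some connected set $D\subset Y$ satisfies

$$\{g<\alpha\}x\subset D\subset\{g\le\beta\}\bar x\cup\{g\le\beta\}x,\qquad D\cap\{g\le\beta\}\bar x\neq\emptyset. \tag{2}$$

The function $f$ is finitely lower interconnected on $Y$ if $f_F$ is lower interconnected on $Y$ for each finite $F\subset X$, including $F=\emptyset$.

**Theorem 2.1.** See Greco–Horvath (Ref. 1, Theorem 2.2). Suppose that $Y$ is compact and that at least one of $X$, $Y$ is connected. Then $f:X\times Y\to\bar{\mathbb R}$ is a minimax function provided that it is:

(i) lower semicontinuous on $Y$;

(ii) arbitrarily upper connected on $X$;

(iii) finitely lower interconnected on $Y$.

## 3. Unions of Lower Level Sets

A lower semicontinuous multifunction with nonempty connected values maps connected sets onto connected sets; see Hiriart-Urruty (Ref. 10). The next lemma is an analogue for interconnected functions. It does the work of the sandwich property and of the connectedness argument in Lemmas 3.1 and 3.2 of Ref. 1. None of these results is used in its proof.

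**Lemma 3.1. Connected Unions.** Let $g$ be lower interconnected on $Y$, let $\mu>\sup_X\inf_Y g$, and let $C\subset X$ be connected. Then the set

$$U:=\bigcup_{x\in C}\{g<\mu\}x$$

is connected.

**Proof.** Write $S(x):=\{g<\mu\}x$; these sets are nonempty. Given $x\in C$ and $y,y'\in S(x)$, choose $\alpha<\beta<\mu$ with $\alpha$ greater than $g(x,y)$ and $g(x,y')$. Then (2), with $\bar x=x$, gives a connected subset of $S(x)$ containing $y$ and $y'$. So $S(x)$ lies in a single component $K(x)$ of $U$.

Now choose $\alpha,\beta$ with $\sup_X\inf_Y g<\alpha<\beta<\mu$, so that every set $\{g<\alpha\}x$ is nonempty. Let $\bar x\in C$, and take $V$ as in Definition 2.2. For $x\in V\cap C$, the connected set $D$ in (2) lies in $S(\bar x)\cup S(x)\subset U$ and meets both $S(\bar x)$ and $S(x)$. Hence $K(x)=K(\bar x)$. Thus $K$ is locally constant on the connected set $C$, and therefore constant. □

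## 4. Proof of Theorem 2.1

Put $a:=\sup_X\inf_Y f$. The inequality $a\le\inf_Y\sup_X f$ always holds; suppose that it is strict. For $\lambda$ strictly between the two sides, the sets $\{y:f(x,y)>\lambda\}$, $x\in X$, cover $Y$, and they are open by (i). By compactness, there exist a level $\lambda>a$ and points $x_1,\dots,x_n$ such that

$$Y=O_1\cup\dots\cup O_n,\qquad O_i:=\{y\in Y:f(x_i,y)>\lambda\}.$$

Choose the level $\lambda>a$ and the points so that $n$ is as small as possible. Then every $O_i$ is nonempty. Moreover $n\ge2$, because $O_1=Y$ would give $a\ge\lambda$. Fix $\mu$ with $a<\mu<\lambda$.

**Step 1. Choice of Two Points.** After renumbering, there is a connected set $C\subset X$ such that

$$x_1,x_2\in C\qquad\text{and}\qquad f\ge\mu\ \text{ on }\ C\times(O_1\cap O_2). \tag{3}$$

Indeed, if two of the sets $O_i$ meet, call them $O_1$ and $O_2$, and apply (ii) with $H=O_1\cap O_2$. If no two meet, then $Y$ is disconnected; so $X$ is connected, and $C=X$ satisfies (3).

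**Step 2. A Connected Subset of $Y$.** Let $g:=f_F$, where $F:=\{x_3,\dots,x_n\}$ is empty if $n=2$. Take any $x\in X$ and $t>a$. By the minimality of $n$, the $n-1$ points $x,x_3,\dots,x_n$ do not give a cover at the level $t$; that is, $g(x,y)\le t$ for some $y$. Consequently,

$$\sup_X\inf_Y g\le a<\mu. \tag{4}$$

By (iii) and Lemma 3.1, the set $U:=\bigcup_{x\in C}\{g<\mu\}x$ is connected.

**Step 3. Contradiction.** By the definition of $g$, the set $U$ misses $O_3,\dots,O_n$; hence $U\subset O_1\cup O_2$. Since $g\ge f$, it follows from (3) that $U$ misses $O_1\cap O_2$. Being connected, $U$ therefore lies in one of the open sets $O_1,O_2$. But, for $i=1,2$, the set $\{g<\mu\}x_i$ is contained in $U$, is nonempty by (4), and misses $O_i$. This is a contradiction. □

## 5. Comments on the Connectedness of the Spaces

The assumption that $X$ or $Y$ is connected was used only in the last sentence of Step 1. It cannot simply be omitted. Example 5.1 of Ref. 1 shows this with two discrete two-point spaces and a function taking only the values $\pm\infty$. Our proof reveals that every counterexample contains the same pattern.

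**Theorem 5.1.** Let $Y$ be compact, and let $f$ satisfy (i)–(iii) of Theorem 2.1; neither space is assumed to be connected. If $f$ is not a minimax function, then there are points $x_1,x_2$ in different components of $X$ and a partition of $Y$ into two nonempty open sets $O_1,O_2$ such that, for $i=1,2$,

$$f(x_i,y)=\begin{cases}+\infty,& y\in O_i,\\ -\infty,& y\notin O_i.\end{cases} \tag{5}$$

**Proof.** Choose $\lambda$, $\mu$, and the minimal cover as in Section 4. Steps 2 and 3 show that, however the points are numbered, no connected set $C$ satisfies (3). By (ii), the sets $O_i$ are therefore pairwise disjoint. Then (3) reduces to $x_1,x_2\in C$, so $x_1$ and $x_2$ lie in different components of $X$.

Suppose that $n\ge3$, and let $g$ be as in Step 2. By (4) and Lemma 3.1, applied to the singleton $\{x_3\}$, the set

$$W:=\{g<\mu\}x_3=\bigcap_{j\ge3}\{f<\mu\}x_j$$

is connected. It lies in $O_1\cup O_2$, hence in one of these two disjoint open sets. But, for $i=1,2$, it contains the nonempty set $\{g<\mu\}x_i$, which misses $O_i$. Thus $n=2$.

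For $t>\lambda$, the set $\{f<t\}x_1$ is connected by Lemma 3.1. It contains the nonempty set $O_2=Y\setminus O_1$, so it misses $O_1$. As $t$ is arbitrarily large, $f(x_1,\cdot)=+\infty$ on $O_1$.

Finally, suppose that $f(x_2,y)>-\infty$ for some $y\in O_1$. Then (ii), applied with $H=\{y\}$ and two levels below $f(x_2,y)$, gives a connected set containing $x_1$ and $x_2$, which is impossible. Hence $f(x_2,\cdot)=-\infty$ on $O_1$. Exchanging the indices completes the proof of (5). □

**Corollary 5.1.** Let $Y$ be compact, and let $f$ satisfy (i)–(iii) of Theorem 2.1. If $f$ omits one of the values $\pm\infty$, or if $\inf_Y\sup_X f<+\infty$, then $f$ is a minimax function.

**Proof.** If (5) holds, then $f$ takes both infinite values, and $\sup_{x\in X}f(x,y)=+\infty$ for every $y\in Y$. □
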